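# THE CORONA PROBLEM WITH $L$ ZEROES AND THE STABILITY OF FACTORIZATION IN $H^\infty$

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Bounded analytic functions $a_1,\dots,a_N$ on the unit disk $\mathbf D$ generate $H^\infty$ unless they come close to having a common zero. This is Carleson's Corona Theorem [3]. It comes with bounds: if $\delta^2\le\sum|a_j|^2\le1$, then $\sum a_jh_j=1$ has a solution of norm at most $C\delta^{-2}\log(e/\delta)$ (Uchiyama, see [15]). Suppose now that the $a_j$ may have $L$ common zeroes, but are far from having $L+1$. We show that they generate a Blaschke product of order at most $L$, with a bound which *does not depend on $L$*.

Let $E$ be $\mathbf C^N$ or $\ell^2$, with norm $|\cdot|$. Write $u\cdot v=\sum u_jv_j$ and $\langle u,v\rangle=u\cdot\bar v$. For $A=(a_j)\in H^\infty(E)$ and $L\ge0$ define

$$\kappa_L(A)=\sup\{\kappa\ge0: A\cdot h=\kappa\varphi,\ \|h\|_\infty\le1,\ \varphi\text{ a Blaschke product of order}\le L\},$$

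$$d_L(A)=\inf\{\|A-BH\|_\infty: B\text{ a Blaschke product of order }L+1\}.$$

Here $h$ and $H$ range over $H^\infty(E)$. Thus $d_L(A)$ is the distance from $A$ to the tuples with at least $L+1$ common zeroes. In particular $d_0(A)=\inf_{\mathbf D}|A|$, while $1/\kappa_0(A)$ is the best Corona constant for $A$. Throughout, $c$ and $C$ denote positive absolute constants.

**THEOREM 1.1.** *If $\|A\|_\infty\le1$, then for every $L\ge0$*

$$c\,\frac{d_L(A)^4}{\log^{15}(e/d_L(A))}\le\kappa_L(A)\le d_L(A).$$

*The left side is read as $0$ when $d_L(A)=0$. The constant $c$ depends neither on $L$ nor on the number of functions.*

The problem comes from Helton [8]. He introduced $\kappa_L$ as the condition number of a winding number test for optimality in $H^\infty$ optimization. There $L$ counts the poles of rational data. It can be arbitrarily large, and an error of one in the order of $\varphi$ can reverse the outcome of the test.

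Using [2], Helton showed under a closed range hypothesis that $\kappa_L(A)^2$ is the $(L+1)^{\rm st}$ smallest eigenvalue of $\sum T_{a_j}T_{a_j}^*$. He then asked for a function theoretic condition which controls this number the way Carleson's condition controls $\kappa_0$ [8, §4, Remark (3)]. He offered two candidates: (a) a test on Pick matrices at $L+1$ points, and (b) a lower bound for $|A/\varphi|$ with $\varphi$ a Blaschke product of order at most $L$. Candidate (a), normalized as follows, works uniformly in $L$.

**COROLLARY 1.2.** *Let $\|A\|_\infty\le1$ and $0<\delta\le1$. Suppose there are no distinct points $z_0,\dots,z_L\in\mathbf D$ for which*

$$\left\{\frac{\delta^2-\langle A(z_m),A(z_n)\rangle}{1-z_m\bar z_n}\right\}_{m,n=0}^L\tag{1.1}$$

*is positive definite. Then $A\cdot h$ is a Blaschke product of order at most $L$ for some $h\in H^\infty(E)$ with*

$$\|h\|_\infty\le C\delta^{-4}\log^{15}(e/\delta).$$

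*Conversely, the existence of such an $h$ with $\|h\|_\infty\le1/\delta$ implies the hypothesis on* (1.1).

We shall see that (b) suffices for each fixed $L$ but gives no bound uniform in $L$.

Theorem 1.1 rests on a second result, which says that an analytic matrix function with small $2\times2$ minors is close to an analytic one of rank at most one. For matrices $|\cdot|$ is the Hilbert–Schmidt norm.

**THEOREM 1.3.** *Let $M$ be a finite or infinite matrix of analytic functions with $|M|\le1$ on $\mathbf D$. Suppose that the squared moduli of the $2\times2$ minors of $M$ have sum at most $\varepsilon^2$ on $\mathbf D$, where $0<\varepsilon\le1$. Then there are analytic columns $U,V$ with $|U|,|V|\le2$ and*

$$|M-UV^{\rm T}|\le C\varepsilon^{1/5}\log^3(e/\varepsilon)\quad\text{on }\mathbf D.$$

For example, let $f_1,f_2,g_1,g_2$ lie in the unit ball of $H^\infty$, with $\|f_1f_2-g_1g_2\|_\infty\le\varepsilon$. Then, up to the error above, $f_1=u_1v_1$, $f_2=u_2v_2$, $g_1=u_1v_2$ and $g_2=u_2v_1$. So factorizations of nearly equal functions have an approximate common refinement.

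We now describe the closest earlier work. Wolff's theorem on ideals [7, Chapter VIII] shows that $|A|\ge\delta|\varphi|$ puts $\varphi^3$ in the ideal of the $a_j$. This triples the order, and Treil [13] showed that in Wolff's theorem the cube cannot be replaced by the square.

For polynomials, small singular values of the Sylvester matrix are a standard indicator of an approximate common divisor [4]. The converse in [5] requires a gap between consecutive singular values. The Bézout estimates of [6] concern a single common zero. In both, the constants depend on the degrees. Our perturbations are taken in $H^\infty$ rather than among polynomials of fixed degree, and in that setting no gap is needed and no degree enters. We know of no earlier bound uniform in $L$, even a qualitative one. For $L=0$ our bound is weaker than the known one, and we do not claim that the exponents are sharp.

Section 2 converts a small eigenvalue into a winding number. Sections 3 and 4 prove Theorem 1.3 and can be read on their own. Section 5 proves Theorem 1.1, and Section 6 gives consequences. We write $\mathbf T$ for the unit circle and wno for winding number about $0$.

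## 2. THE EIGENVALUE TEST

Let $P$ be the projection of $L^2$ onto $H^2$, and put $K_B=H^2\ominus BH^2$ for $B$ inner. Define $T_A:H^2(E)\to H^2$ by $T_Ag=A\cdot g$. Then $T_A^*f=P(\bar Af)$. Set $\tau=T_AT_A^*$ and

$$s_L(A)=\inf\{\|T_A^*|X\|:X\subset H^2,\ \dim X=L+1\}.$$

Both $s_L$ and $d_L$ are $1$-Lipschitz functions of $A$. The vector valued Nehari theorem [11, Chapter 2] gives

$$\inf_H\|A-BH\|_\infty=\|T_A^*|K_B\|.\tag{2.1}$$

If $A\cdot h=\kappa\varphi$ with $\|h\|_\infty\le1$ and $f=\varphi x$, then $(T_A^*f,hx)=\kappa\|f\|^2$. Hence

$$\|T_A^*f\|\ge\kappa\|f\|\quad\text{for }f\in\varphi H^2.\tag{2.2}$$

The codimension of $\varphi H^2$ is the order of $\varphi$, so (2.1) and (2.2) give

$$\kappa_L(A)\le s_L(A)\le d_L(A).\tag{2.3}$$

Part (i) of the next lemma is a case of Helton's theorem. We prove it with Schmidt pairs, in the manner of [1], because the same argument gives (ii).

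**LEMMA 2.1.** *Let $A$ be a $\mathbf C^N$-valued polynomial, and suppose $s=s_L(A)$ satisfies $0<s<\min_{\mathbf T}|A|$. Then*

(i) $\kappa_L(A)\ge s$;

(ii) *there is a rational $G\in H^\infty(\mathbf C^N)$ such that, on $\mathbf T$,*

$$|G|=1,\qquad|\langle A,G\rangle|^2=|A|^2-s^2,\qquad\operatorname{wno}\langle A,G\rangle\ge L+1.$$

*Proof.* The operator $T_{|A|^2}-\tau$ has finite rank, and its range consists of polynomials. Thus $s^2$ is an isolated eigenvalue of $\tau$ of some finite multiplicity $n$. If $\nu$ eigenvalues lie below it, then $\nu\le L<\nu+n$.

Write $|A|^2-s^2=|q|^2$ on $\mathbf T$, with $q$ a polynomial having no zeroes in $\overline{\mathbf D}$. If $\tau f=s^2f$, then $T_{\bar q}T_qf$ is a polynomial, so $f$ is rational. So is $g=s^{-1}T_A^*f$, and $A\cdot g=sf$.

For two such pairs and $k\ge0$,

$$(z^kg,g_1)=s^{-1}(z^kA\cdot g,f_1)=(z^kf,f_1).$$

Interchanging the pairs handles $k<0$. Therefore $\langle g,g_1\rangle=f\bar f_1$ on $\mathbf T$. It follows that $|g|=|f|$ and $|f_1g-fg_1|=0$ on $\mathbf T$. Thus the rational function $g/f$ is the same for all eigenvectors.

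Choose $z_0\in\mathbf D$ where $g/f$ is finite, and an eigenvector $f$ vanishing there to order at least $n-1$. Write $f=bF$, with $b$ a finite Blaschke product and $F$ outer. Then $h=g/F$ is in $H^\infty(\mathbf C^N)$, has length $1$ on $\mathbf T$, and satisfies $A\cdot h=sb$. Both $b$ and $h=b\,g/f$ vanish to order at least $n-1$ at $z_0$. Dividing by the corresponding Blaschke factors gives

$$A\cdot h_1=sb_1,\qquad\|h_1\|_\infty=1,\qquad\deg b_1=\deg b-n+1.$$

By (2.2), $\nu\le\deg b_1$.

On the other hand, for $x\in K_{zb}$ we have $\bar xf\in H^2$ and

$$\|T_A^*(\bar xf)\|=s\|P(\bar xg)\|\le s\|\bar xf\|.$$

These vectors form a space of dimension $\deg b+1$, so $\deg b+1\le\nu+n$. Together the two inequalities give $\deg b_1=\nu\le L$ and $\deg b=\nu+n-1\ge L$. The first of these proves (i).

For (ii) write $A\bar f-s\bar g=zG_0$ on $\mathbf T$, where $G_0$ is rational and in $H^2(\mathbf C^N)$. Since $\langle A\bar f,\bar g\rangle=s|f|^2=s|g|^2$, the vectors $G_0$ and $\bar g$ are pointwise orthogonal. Hence $|G_0|=|qf|$. So $G=G_0/(qF)$ is rational, analytic in $\mathbf D$, and of length $1$ on $\mathbf T$, and

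$$\langle A,G\rangle=z\,q\,b\,F/\bar F.$$

The winding number of $F/\bar F$ is the number of zeroes of $F$ on $\mathbf T$, which is nonnegative. This proves (ii). Q.E.D.

**LEMMA 2.2.** *For every $\mathbf C^N$-valued polynomial $A$,*

$$\kappa_L(A)\ge\min\{s_L(A),\ \min_{\mathbf T}|A|\}.$$

*Proof.* Let $s>0$ be smaller than the right side. For $0\le t\le1$ put $A^t=(\sqrt{1-t^2}\,z^{L+1}A,\ tA)$. Then $|A^t|=|A|$ on $\mathbf T$, while $s_L(A^0)=0$ and $s_L(A^1)=s_L(A)$. Choose $t$ with $s_L(A^t)=s$. Lemma 2.1 gives $\kappa_L(A^t)\ge s$. A solution $(h',h'')$ for $A^t$ yields the solution $\sqrt{1-t^2}\,z^{L+1}h'+th''$ for $A$, with no larger norm. Q.E.D.

**LEMMA 2.3.** *Let $A\in H^\infty(E)$ and $A_r(z)=A(rz)$. Then*

$$d_L(A)\le\liminf_{|z|\to1}|A(z)|\qquad\text{and}\qquad d_L(A)\le\liminf_{r\to1}d_L(A_r).$$

*Proof.* Let $|z_n|\to1$ and $|A(z_n)|\to\lambda$. The normalized reproducing kernels $e_n$ at $z_n$ tend weakly to $0$, and $T_A^*e_n=\overline{A(z_n)}e_n$. We can therefore pick $L+1$ of them whose Gram matrix is arbitrarily near $I$, and whose images have Gram matrix arbitrarily near $\lambda^2I$. By (2.1), $d_L(A)\le\lambda$.

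Next let $r_n\to1$ and $\|A_{r_n}-B_nH_n\|_\infty\to d$, with $B_n$ of order $L+1$. If the zeroes of the $B_n$ accumulate on $\mathbf T$, the first assertion gives $d_L(A)\le d$. Otherwise a subsequence of $B_n$ converges to a Blaschke product of order $L+1$, and a normal limit of the $H_n$ gives the same conclusion. Q.E.D.

## 3. PERIODS AND A $\bar\partial$ ESTIMATE

Put $\rho(z,\zeta)=|z-\zeta|/|1-\bar\zeta z|$ and $y=1-|z|^2$. Integrals over plane regions are with respect to area.

Removing periods by adding harmonic measures is a classical device, cf. [16]. We need the correction to be bounded at each hole, however many other holes there are and wherever they lie. The correction of least energy has this property.

**LEMMA 3.1.** *Let $\Omega\subset\mathbf D$ be a domain bounded by disjoint piecewise analytic Jordan curves $\Gamma_0,\dots,\Gamma_m$, with $\Gamma_0$ the outer one. For $j\ge1$ let $\rho_j$ be the $\rho$-diameter of $\Gamma_j$. If $u$ is real and harmonic on $\Omega$, there is a zero free analytic $g$ on $\Omega$ such that $\log|g|-u$ has boundary value $0$ on $\Gamma_0$ and a constant boundary value $x_j$ on $\Gamma_j$, where*

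$$e^{2|x_j|}\le4/\rho_j,\qquad j=1,\dots,m.$$

*Proof.* Let $\omega_j$ be the harmonic measure of $\Gamma_j$ in $\Omega$, and let $Y$ be the positive definite matrix

$$Y_{jk}=\frac1{2\pi}\int_\Omega\nabla\omega_j\cdot\nabla\omega_k,\qquad 1\le j,k\le m.$$

By Green's formula the flux of $\sum x_k\omega_k$ into $\Gamma_j$ is $2\pi(Yx)_j$. Thus $u+\sum x_k\omega_k$ has the form $\log|g|$ exactly when $Yx$ lies in a certain translate of $\mathbf Z^m$. Among these $x$ choose one which minimizes $\langle Yx,x\rangle$.

Fix $j$, and let $Y\xi$ be the $j^{\rm th}$ coordinate vector. Then $x\pm\xi$ are competitors, and $\langle Y\xi,\xi\rangle=\xi_j$. Minimality gives $2|x_j|\le\xi_j$.

Extend $\sum\xi_k\omega_k$ by constants across the holes, and by $0$ outside $\Gamma_0$. The result equals $\xi_j$ on $\Gamma_j$ and $0$ on $\mathbf T$. The ring between $\Gamma_j$ and $\mathbf T$ is conformal to an annulus $1<|z|<e^\mu$, and Grötzsch's theorem gives $\mu\le\log(4/\rho_j)$ [9, Chapter II, §§1–2]. Dirichlet's principle now yields

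$$\xi_j=\langle Y\xi,\xi\rangle\ge\xi_j^2/\mu.$$

Hence $2|x_j|\le\xi_j\le\log(4/\rho_j)$. Q.E.D.

For a function $Q\ge0$ on $\mathbf D$ set

$$[Q]=\sup_{\zeta\in\mathbf D}\int_{\mathbf D}(1-\rho(z,\zeta)^2)\,Q(z).$$

Carleson's embedding theorem, in its reproducing kernel form, states that $\int|f|^2yQ\le C[Q]\,\|f\|^2$ for $f\in H^2$ [7, Chapters II and VI]. It extends to vector valued $f$ by summing over coordinates. Part (ii) below combines the estimates of Carleson and of Wolff from [7, Chapter VIII].

**LEMMA 3.2.** (i) *If $\Phi\in C^2(\overline{\mathbf D})$ is real and $\Delta\Phi\ge Q_1-Q_2$, where $Q_1,Q_2\ge0$, then*

$$[Q_1]\le8\pi\|\Phi\|_\infty+[Q_2].$$

(ii) *Let $W,F_1,F_2$ be smooth $\mathbf C^n$-valued functions on $\overline{\mathbf D}$ with $\bar\partial W=F_1+F_2$. Suppose*

$$|F_1|\le\eta\,Q^{1/2},\qquad|\partial F_1|\le\eta\,Q,\qquad|F_2|\le\eta\,yQ.$$

*Then the distance in $L^\infty(\mathbf T,\mathbf C^n)$ from $W$ to $H^\infty(\mathbf C^n)$ is at most $C\eta([Q]^{1/2}+[Q])$.*

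*Proof.* Green's formula gives $\int y\Delta\Phi=2\int_{\mathbf T}\Phi\,|dz|-4\int\Phi$, which is at most $8\pi\|\Phi\|_\infty$. Composing with disk automorphisms proves (i).

By duality and Stokes' theorem, the distance in (ii) is the supremum of $\pi^{-1}|\int\bar\partial W\cdot f|$ over polynomials $f$ in the unit ball of $H^1(\mathbf C^n)$. Since $1=y-z\,\partial y$, integration by parts gives

$$\int F_1\cdot f=\int y\,(2F_1\cdot f+zF_1\cdot f'+z\,\partial F_1\cdot f).$$

Factor $f=f_1f_2$, with $f_1$ scalar, $f_2$ vector valued, and both of $H^2$ norm at most $1$. Then $\int y|f_i'|^2\le C$ and $\int y|f_i|^2Q\le C[Q]$. The Schwarz inequality gives

$$\int y|f|Q\le C[Q],\qquad\int y(|f|+|f'|)Q^{1/2}\le C[Q]^{1/2}.$$

These bound all the terms, including $\int F_2\cdot f$. Q.E.D.

## 4. STABILITY OF FACTORIZATION

This section proves Theorem 1.3. We cut holes in the disk where $M$ is small. Off the holes we factor the rank one part of $M$, making the two factors as nearly equal in length at the edge of each hole as their periods permit. At a large hole both factors are then small and can be cut off. At a small hole one factor may be large, but the smallness of the hole compensates.

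It suffices to treat a finite matrix $M$ which is analytic across $\mathbf T$. Indeed, finite sections of $M(rz)$ satisfy the hypotheses, and the conclusion passes to the limit by normal families and Fatou's lemma. We may also assume that $\varepsilon$ is below a small absolute constant, since otherwise $U=V=0$ will do.

Take $\eta\in[\varepsilon^{1/5},2\varepsilon^{1/5}]$ and put

$$\delta=\eta^2,\qquad\theta=25\eta,\qquad\ell=\log(1/\eta).$$

Let $\sigma=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M(z)$. Note that $\sigma$ is subharmonic. Define the analytic array

$$\Lambda_{ijkl}=M_{ik}M_{jl}-M_{il}M_{jk}.$$

The hypothesis gives $|\Lambda|^2=4\sum_{i<j}\sigma_i^2\sigma_j^2\le4\eta^{10}$. In particular $|M|^4\le\sigma^2|M|^2+2\delta^5$, so

$$|M|\le2\delta\quad\text{wherever }\sigma\le\delta.\tag{4.1}$$

On $O=\{z\in\overline{\mathbf D}:\sigma>\delta/5\}$ we have $(\sum_{j\ge2}\sigma_j^2)^{1/2}\le\eta^5/\sigma\le\theta\sigma$. Thus $\sigma$ is a simple singular value, and is real analytic, in a neighborhood of $O$. This holds for each $\eta$ in our interval. By Sard's theorem we may fix $\eta$ so that $\delta$ is a regular value of $\sigma$ and of $\sigma|\mathbf T$.

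*Step 1. The rank one part.* Locally on $O$ the singular value decomposition gives smooth columns $U,V$ with

$$M=UV^{\rm T}+Z,\qquad U^*Z=0,\quad Z\bar V=0,\quad|U||V|=\sigma,\quad|Z|\le\theta\sigma.\tag{4.2}$$

Replace $(U,V)$ by $(e^kU,e^{-k}V)$, where $\bar\partial k=-\langle\bar\partial U,U\rangle/|U|^2$. This achieves

$$\langle\bar\partial U,U\rangle=0.\tag{4.3}$$

Call a pair satisfying (4.2) and (4.3) *admissible*. Admissible pairs are determined up to $(U,V)\mapsto(gU,V/g)$, with $g$ analytic and zero free. Every holomorphic line bundle over an open subset of the plane is trivial, so there is an admissible pair $(U_0,V_0)$ on all of $O$.

We record some identities for an arbitrary admissible pair. Apply $\bar\partial$ to (4.2), multiply on the right by $\bar V$, and use $(\bar\partial Z)\bar V=-Z\,\overline{\partial V}$. The result is

$$|V|^2\bar\partial U+\langle\bar\partial V,V\rangle U=Z\,\overline{\partial V}.$$

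Pairing with $U$ shows that $\langle\bar\partial V,V\rangle=0$. So the roles of $U$ and $V$ are symmetric, and

$$\bar\partial U=\frac{Z\,\overline{\partial V}}{|V|^2},\qquad\bar\partial V=\frac{Z^{\rm T}\,\overline{\partial U}}{|U|^2}.\tag{4.4}$$

Let $p=\log|U|^2$, and let $\alpha|U|$ be the length of the component of $\partial U$ orthogonal to $U$. Define $\tilde p,\tilde\alpha$ from $V$ in the same way, so that $p+\tilde p=2\log\sigma$. From (4.3) we get

$$\partial p=\langle\partial U,U\rangle/|U|^2,\qquad\langle\partial\bar\partial U,U\rangle=-|\bar\partial U|^2.$$

Together with (4.4) and $Z\bar V=0$, these give

$$\frac{|\partial U|^2}{|U|^2}=|\partial p|^2+\alpha^2,\qquad\frac{|\bar\partial U|}{|U|}\le\theta\tilde\alpha,\qquad\partial\bar\partial p=\alpha^2-\frac{|\bar\partial U|^2}{|U|^2}.\tag{4.5}$$

Add the last identity to its counterpart for $V$ and use $\theta^2\le1/2$. We obtain

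$$\Delta\log\sigma\ge\alpha^2+\tilde\alpha^2,\qquad\Delta p\ge-4\theta^2\tilde\alpha^2.\tag{4.6}$$

We also need a second derivative. Put $R=|\partial U|/|U|+|\partial V|/|V|$. Direct substitution from (4.2) shows that

$$Z_{jl}=\sum_{i,k}\Lambda_{ijkl}\frac{\bar U_i}{|U|^2}\frac{\bar V_k}{|V|^2}.$$

Hence $|\partial Z|\le(|\Lambda'|+C|\Lambda|R)/\sigma$, and so $|\partial Z|/\sigma\le C\eta(\eta^{-5}|\Lambda'|+R)$ on $O$. Differentiating (4.4) gives

$$\frac{|\partial\bar\partial U|}{|U|}\le\frac{|\partial Z|}{\sigma}R+\theta\frac{|\partial\bar\partial V|}{|V|}+\theta R^2.$$

Add the symmetric inequality and absorb the middle terms on the left. This yields

$$|\partial\bar\partial U|\le C\eta\,(R^2+\eta^{-10}|\Lambda'|^2)\,|U|.\tag{4.7}$$

*Step 2. Balancing the factors.* Consider the components of $\{z\in\overline{\mathbf D}:\sigma\le\delta\}$. Remove from $\mathbf D$ those which meet $\mathbf T$ or contain a point where $\sigma\le\delta/2$. Call what remains $\Omega$. Then $\sigma>\delta/2$ on $\overline\Omega$.

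By the choice of $\delta$, the set $\Omega$ has finitely many components. They have disjoint closures, and each is a domain as in Lemma 3.1. At a point of $\partial\Omega$ either $\sigma=\delta$, or the point lies on an open arc of $\mathbf T$ where $\sigma>\delta$.

List the inner boundary curves of all the components as $\Gamma_j$. On each of them $\sigma=\delta$. By the maximum principle $\Gamma_j$ bounds one of the removed components, which we call the hole $\mathscr H_j$. The hole lies in $\mathbf D$, so it contains a point $z_j$ with $\sigma(z_j)\le\delta/2$. Its $\rho$-diameter is the same as that of $\Gamma_j$, namely $\rho_j$. By the Schwarz lemma,

$$\delta/2\le|M(z)-M(z_j)|\le2\rho(z,z_j)\quad(z\in\Gamma_j).\tag{4.8}$$

In particular $\rho_j\ge\delta/4$.

On each component of $\Omega$ let $u$ be the harmonic function with boundary values $\log(\sqrt\sigma/|U_0|)$, and take $g$ from Lemma 3.1. From now on $U=gU_0$ and $V=V_0/g$. This pair is admissible on $\Omega$. It is smooth up to the arcs of $\mathbf T$ where $\sigma>\delta$, since $\log|g|$ has smooth boundary values there. The lengths $|U|,|V|$ are continuous on $\overline\Omega$, and

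$$|U|^2=|V|^2=\sigma\ \text{ on the outer curves},\qquad|U|^2,|V|^2\le\frac{4\delta}{\rho_j}\ \text{ on }\Gamma_j.\tag{4.9}$$

Thus $|U|^2\le16$ on $\partial\Omega$. By (4.6) the function $p+4\theta^2\log\sigma$ is subharmonic, so $p\le\log16+4\theta^2\log(2/\delta)$ on $\Omega$. The same holds for $\tilde p$. Since $\eta$ is small,

$$|U|,|V|\le5\quad\text{on }\Omega.\tag{4.10}$$

*Step 3. A weight for the small holes.* In this step sums run over those $j$ with $\rho_j\le1/4$. Fix a smooth function $0\le\beta\le1$ which equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Define

$$r_j=(\rho(z,z_j)^2+\delta^2)^{1/2},\qquad D_j=\{z:\rho(z,z_j)<1/2\},\qquad w_j=\frac{\beta(\rho(z,z_j))^2}{r_j},$$

$$w=1+\sum w_j,\qquad S=y^{-2}\sum r_j^{-2}\mathbf 1_{D_j}.$$

Then $w$ is smooth on $\overline{\mathbf D}$ and equals $1$ near $\mathbf T$. If $\rho_j\le1/4$, then $r_j\le5\rho_j$ on $\Gamma_j$, so $w\ge1/(5\rho_j)$ there. Consequently (4.9) gives

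$$|U|^2,|V|^2\le20\,\delta w\quad\text{at all points of }\partial\Omega\text{ where }\sigma=\delta.\tag{4.11}$$

On $D_j$ we have

$$y|\nabla w_j|\le Cw_j^{1/2}r_j^{-3/2},\qquad y^2|\Delta w_j|\le Cr_j^{-3},\qquad w_j\le r_j^{-1}\le4w.$$

Summing, with the Schwarz inequality for $|\nabla w|^2$, gives

$$w-1\le y^2S,\qquad|\nabla w|\le CyS,\qquad\frac{|\nabla w|^2}{w^2}+\frac{|\Delta w|}{w}\le CS.\tag{4.12}$$

We claim that $[S]\le C\ell^2$. Map $\mathbf D$ conformally onto the interior of $\mathscr H_j$ with $0\mapsto z_j$, and let $c_k$ be the Taylor coefficients of $M$ composed with this map. By (4.8),

$$\int_{\mathscr H_j}|M'|^2=\pi\sum_{k\ge1}k|c_k|^2\ge\pi\sum_{k\ge1}|c_k|^2\ge\frac{\pi\delta^2}4.$$

The function $\Psi=\log(\delta^2+|M|^2)$ is subharmonic, and $\|\Psi\|_\infty\le C\ell$. By (4.1), on $\mathscr H_j$ it satisfies

$$\partial\bar\partial\Psi\ge\frac{\delta^2|M'|^2}{(\delta^2+|M|^2)^2}\ge\frac{|M'|^2}{25\delta^2}.$$

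Thus $\int_{\mathscr H_j}\Delta\Psi\ge c$. On the other hand $\int_{D_j}y^{-2}r_j^{-2}\le C\ell$, by Möbius invariance. The holes are disjoint, $\mathscr H_j\subset D_j$, and $1-\rho(z,\zeta)^2$ varies by at most an absolute factor as $z$ ranges over $D_j$. Therefore $[S]\le C\ell\,[\Delta\Psi]$, and Lemma 3.2(i) proves the claim.

*Step 4. Carleson estimates.* Fix a smooth convex function $\Phi$ on $\mathbf R$ with $\Phi''$ bounded, $\Phi=0$ on $(-\infty,1/2]$, and $\Phi',\Phi''\ge1$ on $[1,\infty)$.

The function $\Phi(2+\log(\sigma/\delta))$ is smooth and subharmonic on $\overline{\mathbf D}$, and is bounded by $C\ell^2$. By (4.6) its Laplacian is at least $|\nabla\log\sigma|^2+\alpha^2+\tilde\alpha^2$ on $\Omega$. Also $\Delta|\Lambda|^2=4|\Lambda'|^2$. So Lemma 3.2(i) and Step 3 give $[Q_0]\le C\ell^2$, where

$$Q_0=S+\eta^{-10}|\Lambda'|^2+\mathbf 1_\Omega\,(|\nabla\log\sigma|^2+\alpha^2+\tilde\alpha^2).$$

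On $\overline\Omega$ define

$$t=\log\frac{|U|^2}{20\,\delta w}.$$

By (4.10), $t\le C\ell$. By (4.11), $t\le0$ at the points of $\partial\Omega$ where $\sigma=\delta$. Hence $\Phi(t)$, extended by zero, is smooth on $\overline{\mathbf D}$ and bounded by $C\ell^2$. From (4.6) and (4.12),

$$\Delta\Phi(t)=\Phi''(t)|\nabla t|^2+\Phi'(t)(\Delta p-\Delta\log w)\ge\mathbf 1_{\{t\ge1\}}|\nabla t|^2-C\ell\,Q_0.$$

Put $Q=Q_0+\mathbf 1_{\{t\ge1\}}|\nabla t|^2$. Another use of Lemma 3.2(i) gives

$$[Q]\le C\ell^3.\tag{4.13}$$

Recall that $\nabla p=\nabla t+\nabla\log w$ and $\tilde p=2\log\sigma-p$. On $\{t\ge1\}$, then, (4.5), (4.7), (4.10) and (4.12) yield

$$\begin{gathered}|\nabla t|+|\nabla p|+|\nabla\log w|+R\le CQ^{1/2},\qquad|\Delta p|\le CQ,\\ |\bar\partial U|\le C\eta\,Q^{1/2},\qquad|\partial\bar\partial U|\le C\eta\,Q.\end{gathered}\tag{4.14}$$

*Step 5. Making the factors analytic.* Fix a smooth $0\le\chi\le1$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $W=\chi(t)U$, extended by zero. As in Step 4, $W$ is smooth on $\overline{\mathbf D}$. We have $\bar\partial W=F_1+F_2$, where

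$$F_1=\chi(t)\,\bar\partial U+\frac{\chi'(t)U}{w}\,\bar\partial p,\qquad F_2=\frac{\chi'(t)U}{w}\big((w-1)\bar\partial p-\bar\partial w\big).$$

Where $t\le2$ we have $|U|\le13\eta\sqrt w$. So the vector $\chi'(t)U/w$ has length at most $C\eta/\sqrt w$, and by (4.14) its $\partial$ derivative has length at most $C\eta Q^{1/2}$. Using (4.14) again,

$$|F_1|\le C\eta\,Q^{1/2},\qquad|\partial F_1|\le C\eta\,Q.$$

By (4.12),

$$|F_2|\le C\eta\big(\sqrt{w-1}\,|\nabla p|+|\nabla w|\big)\le C\eta\,yQ.$$

Lemma 3.2(ii) and (4.13) now supply a bounded analytic column $\hat U$ with $|\hat U-W|\le C\eta\ell^3$ a.e. on $\mathbf T$. Repeating Steps 4 and 5 for $V$ gives $\tilde W$ and a bounded analytic $\hat V$ with the same estimate.

On $\mathbf T\cap\overline\Omega$ we have $w=1$ and $|U|=|V|=\sqrt\sigma\le1$. There $|W-U|$ and $|\tilde W-V|$ are at most $13\eta$, while $|M-UV^{\rm T}|=|Z|\le25\eta$. On the rest of $\mathbf T$ we have $W=0$, $\tilde W=0$ and $|M|\le2\delta$. Thus $|W|,|\tilde W|\le1$ and $|M-W\tilde W^{\rm T}|\le C\eta$ a.e. on $\mathbf T$.

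It follows that $|\hat U|,|\hat V|\le2$ and $|M-\hat U\hat V^{\rm T}|\le C\eta\ell^3$ a.e. on $\mathbf T$, and hence on $\mathbf D$. This proves Theorem 1.3. Q.E.D.

## 5. THE CORONA THEOREM WITH $L$ ZEROES

*Proof of Theorem* 1.1. The upper bound is in (2.3). For the lower bound, first let $A$ be a $\mathbf C^N$-valued polynomial with $d=d_L(A)>0$, and put $s=s_L(A)$. By Lemma 2.3, $|A|\ge d$ on $\mathbf T$. By Lemma 2.2 it is enough to show

$$s\ge c\,d^4\log^{-15}(e/d).\tag{5.1}$$

If $s$ were $0$, the Fredholm operator $\tau$ would have a kernel of dimension at least $L+1$. This kernel is $K_B$, where $B$ is the greatest common inner divisor of the $a_j$. That would force $d=0$. So we may assume $0<s<d/2$.

Take $G$ from Lemma 2.1, and let $M$ be the matrix with rows $A/2$ and $dG/2$. On $\mathbf T$ the squared moduli of its minors have sum

$$\frac{d^2}{16}\big(|A|^2|G|^2-|\langle A,G\rangle|^2\big)=\Big(\frac{ds}4\Big)^2.$$

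By the maximum principle, Theorem 1.3 applies with $\varepsilon=ds/4$. We obtain $u_1,u_2\in H^\infty$ and $V\in H^\infty(\mathbf C^N)$ with

$$|A-u_1V|\le\gamma,\qquad|dG-u_2V|\le\gamma,\qquad\gamma=C\varepsilon^{1/5}\log^3(e/\varepsilon).$$

Since $A$ and $G$ are continuous on $\overline{\mathbf D}$, a dilation lets us take $u_1,u_2,V$ analytic across $\mathbf T$, at the cost of doubling $C$.

Suppose that $\gamma\le d/10$. Then on $\mathbf T$

$$\big|u_1\bar u_2|V|^2-d\langle A,G\rangle\big|\le\gamma d+\gamma|A|+\gamma^2\le\tfrac14d|A|<d\,|\langle A,G\rangle|.$$

Therefore $u_1$ and $u_2$ have no zeroes on $\mathbf T$, and

$$\operatorname{wno}u_1=\operatorname{wno}u_2+\operatorname{wno}\langle A,G\rangle\ge L+1.$$

So the coordinates of $u_1V$ have at least $L+1$ common zeroes. This gives $d\le\gamma\le d/10$, which is absurd.

We conclude that $d\le C\varepsilon^{1/5}\log^3(e/\varepsilon)$. In particular $d\le C\varepsilon^{1/10}$, whence $\log(e/\varepsilon)\le C\log(e/d)$. Thus $ds/4=\varepsilon\ge c\,d^5\log^{-15}(e/d)$, which is (5.1).

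Now let $A$ be arbitrary. Each $A_r$ is a uniform limit of polynomials of norm at most $1$ with finitely many nonzero coordinates. By Lemma 2.3 we can choose such polynomials $A^{(n)}$ with $A^{(n)}(z)\to A(z)$ in norm for each $z\in\mathbf D$, and with $\liminf d_L(A^{(n)})\ge d_L(A)$.

Take solutions of $A^{(n)}\cdot h_n=\lambda_n\varphi_n$ with $\lambda_n\ge\kappa_L(A^{(n)})-1/n$. Along a subsequence $\lambda_n\to\lambda$, the $h_n$ converge weakly at each point to some $h$ in the unit ball of $H^\infty(E)$, and the $\varphi_n$ converge to a Blaschke product $\varphi$ of order at most $L$. Then $A\cdot h=\lambda\varphi$, and the polynomial case gives the required bound for $\lambda$. Q.E.D.

*Proof of Corollary* 1.2. Let $B$ have the distinct zeroes $z_0,\dots,z_L$. In the basis of reproducing kernels, (1.1) is the matrix of the form $\delta^2\|f\|^2-\|T_A^*f\|^2$ on $K_B$. Blaschke products with distinct zeroes are uniformly dense among those of order $L+1$. By (2.1) the hypothesis therefore says exactly that $d_L(A)\ge\delta$. Now apply the two inequalities of Theorem 1.1. Q.E.D.

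Next we settle candidate (b).

**PROPOSITION 5.1.** *Let $0<\delta\le1$. Suppose $\delta|\varphi|\le|A|\le1$ on $\mathbf D$, where $\varphi$ is a Blaschke product of order at most $L$. Then $d_L(A)\ge(\delta/3)^{L+1}$. On the other hand, for each $L$ and $\delta$ there is such an $A$, with $N=2$, for which*

$$\kappa_L(A)\le d_L(A)\le\frac{\delta^{L+1}}{\sqrt{L+1}}.$$

*Proof.* Suppose $\|A-BH\|_\infty\le d$, where $0<d<1$ and $B$ has order $L+1$. Then $\|H\|_\infty\le2$. If $|\zeta|=d$, we have $\delta|\varphi|\le3d$ at the $L+1$ roots $z_i$ of $B=\zeta$. Also

$$\prod_i|\varphi(z_i)|=\prod_{\varphi(x)=0}\rho(B(x),\zeta).$$

The mean of $\log\rho(B(x),\zeta)$ over $|\zeta|=d$ is at least $\log d$, so the product is at least $d^L$ for some $\zeta$. Thus $\delta^{L+1}d^L\le(3d)^{L+1}$, which proves the first assertion.

For the second take $A=(L+1)^{-1/2}(\sqrt L\,z^{L+1},\ \delta^{L+1})$. The inequality of arithmetic and geometric means gives $|A|\ge\delta|z|^L$. Replacing the second coordinate by $0$ produces $L+1$ common zeroes. Q.E.D.

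By Theorem 1.1, condition (b) thus controls $\kappa_L$ for each fixed $L$. It gives no control uniform in $L$, even when $\delta=1$.

## 6. THE CONDITION NUMBER AND OTHER CONSEQUENCES

We return to the optimality test of [8]. Let $A$ be an $N$-tuple of rational functions without poles on $\mathbf T$. The test asks whether

$$i(A)=\sum_{z\in\mathbf D}\min_j\operatorname{ord}_z a_j$$

is positive. Here poles have negative order, and $i(0)=+\infty$. Helton's condition number $\varkappa(A)$ is the supremum of $\min_{\mathbf T}|A\cdot h|$ over those $h$ in the unit ball of the $\mathbf C^N$-valued disk algebra for which $A\cdot h$ does not vanish on $\mathbf T$ and has winding number at most $0$. If there are no such $h$, it is $0$.

Let $b$ be a Blaschke product of least order with $bA\in H^\infty(\mathbf C^N)$. Let $D(A)$ be the $L^\infty$ distance from $A$ to the rational tuples $A'$ with $i(A')>0$ and $bA'\in H^\infty(\mathbf C^N)$. This is how far $A$ must move in order to pass the test without acquiring new poles in the disk.

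**THEOREM 6.1.** *If $|A|\le1$ on $\mathbf T$, then, whatever $N$ and the degrees of the $a_j$,*

$$c\,D(A)^4\log^{-15}(e/D(A))\le\varkappa(A)\le D(A).$$

*Proof.* Let $L$ be the order of $b$. By Theorem 1.1 it suffices to check that $\varkappa(A)=\kappa_L(bA)$ and $D(A)=d_L(bA)$.

If $h$ competes for $\varkappa(A)$, then $bA\cdot h$ is a Blaschke product of order at most $L$ times an outer function of modulus at least $\min_{\mathbf T}|A\cdot h|$. Dividing by the outer function gives $\kappa_L(bA)\ge\varkappa(A)$. Conversely, if $bA\cdot h=\kappa\varphi$, then $bA\cdot(rh_r)\to\kappa\varphi$ uniformly as $r\to1$, since $bA$ and $\varphi$ are continuous on $\overline{\mathbf D}$. This gives the reverse inequality.

When $bA'$ is analytic, $i(A')>0$ means that $bA'$ has at least $L+1$ common zeroes. So $D(A)\ge d_L(bA)$. For equality, replace an approximant $BH$ by $B_r$ times a polynomial close to $H_r$, with $r$ near $1$. Q.E.D.

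Theorem 1.1 also says that subspaces on which $T_A^*$ is small can be taken invariant under the backward shift, with no loss of dimension.

**COROLLARY 6.2.** *Let $\|A\|_\infty\le1$ and $0<\varepsilon\le1$. If $T_A^*$ has norm at most $\varepsilon$ on some subspace of finite dimension $n\ge1$, then there is a Blaschke product $B$ of order $n$ with*

$$\|T_A^*|K_B\|\le C\varepsilon^{1/4}\log^{15/4}(e/\varepsilon).$$

*Proof.* By (2.3), $\kappa_{n-1}(A)\le\varepsilon$. Apply Theorem 1.1 and (2.1). Q.E.D.

For instance, let $\theta_1,\theta_2$ be inner and take $A=(\theta_1,\theta_2)/\sqrt2$. Recall that $\|T_{\theta_i}^*f\|$ is the distance from $f$ to $K_{\theta_i}$. So if $K_{\theta_1}$ and $K_{\theta_2}$ nearly share an $n$-dimensional subspace, then they nearly share an $n$-dimensional space $K_B$, with a tolerance independent of $n$.

Our last consequence concerns a single unimodular function $\psi$. The Chang–Marshall theory ([10], [7, Chapter IX]) finds conjugates of Blaschke products in the closed *algebra* generated by $\psi$ and $H^\infty$. For continuous $\psi$ we can approximate one by an expression which is *linear* in $\psi$, while keeping the winding number.

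**COROLLARY 6.3.** *Let $\psi$ be continuous and unimodular on $\mathbf T$, with $\operatorname{wno}\psi=-n<0$, and let $0<\eta\le1$. Then there are $u,v\in H^\infty$ and a Blaschke product $B$ of order $n$ such that*

$$\|\bar B-u\psi-v\|_\infty\le\eta,\qquad\|u\|_\infty\le C\eta^{-3}\log^{15}(e/\eta).$$

*Proof.* Let $\varepsilon=\frac c2\eta^4\log^{-15}(e/\eta)$, with $c$ from Theorem 1.1, and put $J=\begin{pmatrix}1&0\\\psi&\varepsilon\end{pmatrix}$. The function $JJ^*$ is bounded and boundedly invertible. So $JJ^*=\Theta\Theta^*$, where $\Theta$ and $\Theta^{-1}$ have entries in $H^\infty$ [17].

The rows $A,A'$ of $J^{-1}\Theta$ are orthonormal a.e. on $\mathbf T$, and the rows of $\Theta$ are $A$ and $G=\psi A+\varepsilon A'$. The Toeplitz operator $T_\psi$ has an $n$-dimensional kernel. For $f$ in this kernel $P(\bar G\psi f)=0$, so

$$\|T_A^*f\|=\varepsilon\|P(\overline{A'}\psi f)\|\le\varepsilon\|f\|.$$

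By (2.3) and Theorem 1.1, $d_{n-1}(A)<\eta$. Choose $B$ of order $n$ and $H$ with $|\bar BA-H|\le\eta$ on $\mathbf T$. Since $\Theta$ is invertible over $H^\infty$, we can write $H=vA+uG$ with $u,v\in H^\infty$. Then

$$\bar BA-H=(\bar B-v-u\psi)A-\varepsilon uA'.$$

Both coefficients have modulus at most $\eta$, and this gives both estimates. Q.E.D.

REMARKS. (1) The exponent $4$ in Theorem 1.1 cannot be replaced by a number less than $2$, even for $L=0$; see [13]. We do not know the best exponent which is valid uniformly in $L$.

(2) We have not treated matrix valued Corona data, or approximation by analytic matrices of a given rank greater than one. In those problems the periods of Lemma 3.1 are replaced by unitary matrices which need not commute.
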